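\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Correlated Verifier Cascades by Comparison:\\
One Sign Rule, One Exact Integral, and No Error Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A verifier cascade releases an answer after $k$ consecutive acceptances. When acceptance rates vary between instances, \citet{han2026} shows that the failure rate follows a power law in $k$, and that two tail exponents determine whether a deep cascade helps, levels off, or harms. That proof approximates the integration kernel and invokes Watson's lemma. This note gives a self-contained proof, under the same hypotheses and with the same constants, from two elementary facts: (i) a signed measure that is positive near its right end has positive high moments; (ii) the weight $(\ln\frac1x)^{b-1}$ has $k$-th moment exactly $\Gamma(b)(k+1)^{-b}$. The first takes one inequality and the second one substitution. Both are known, and together they leave no remainder to estimate and no limit to pass under an integral. We also reprove the concavity and ceiling theorems, correct the equality case of the former, and determine the sign of each late gate's contribution when the exponents differ.
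\end{abstract}

\section{Introduction}\label{sec:intro}

An LLM harness can filter a generator's mistakes by submitting each answer to $k$ verifier calls and discarding it at the first rejection. Suppose the calls accept correct answers at rate $\beta$ and wrong answers at rate $\alpha$, independently given correctness. The \emph{Odds Law} of \citet{aksu2026} then gives the log-odds that a surviving answer is correct:
\begin{equation}\label{eq:oddslaw}
\ell_k=\ell_0+k\ln(\beta/\alpha).
\end{equation}

Some mistakes, however, are much harder to detect than others. \citet{han2026} models this by drawing the rates anew for each instance, $\alpha\sim G$ and $\beta\sim H$. If the two densities behave like $c_\alpha(1-x)^{b_\alpha-1}$ and $c_\beta(1-x)^{b_\beta-1}$ near $1$, then \eqref{eq:oddslaw} gives way to
\begin{equation}\label{eq:main}
\ell_k=\ell_0+\ln\frac{c_\beta\Gamma(b_\beta)}{c_\alpha\Gamma(b_\alpha)}+(b_\alpha-b_\beta)\ln k+o(1).
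\end{equation}
We take this power law, in its one-sided and two-sided forms \citep[Thms.~3.5 and~4.1]{han2026}, as the main theorem of that paper. Its analytic content is the estimate $\E[\alpha^k]\sim c_\alpha\Gamma(b_\alpha)k^{-b_\alpha}$. Han obtains it from Watson's lemma, whose leading term is the same assertion in another variable. The textbook proofs of that assertion use either remainder estimates or a convergence theorem.

This note proves it by comparing two measures. The argument has three parts:
\begin{enumerate}\itemsep2pt
\item \textbf{A sign rule} (\S\ref{sec:setup}). Of two measures, the one that is larger near the right end has the larger high moments. We give a three-line proof of this known principle \citep[cf.][Lemma~8]{burgin2021}.
\item \textbf{The one-sided theorems} (\S\ref{sec:onesided}). Near $1$, the law $G$ lies between two multiples of a measure whose moments are an exact power. The sign rule then gives the power law. It also gives the limit of the per-gate evidence in the concavity theorem.
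\item \textbf{The trichotomy} (\S\ref{sec:twosided}). Dividing two power laws gives \eqref{eq:main}. Applying the power law to $(1-x)\,dG$ and $(1-x)\,dH$ shows further that gate $k+1$ contributes $(b_\alpha-b_\beta+o(1))/k$.
\end{enumerate}
The main line consists of Lemma~\ref{lem:sign} and Theorems~\ref{thm:poly} and~\ref{thm:tri}, and can be read on its own. Section~\ref{sec:related} compares it with the earlier proofs.

\section{Setup}\label{sec:setup}

\paragraph{Gates and moments.}
An answer is correct with prior probability $p_0\in(0,1)$. Let $r_k$ be the probability that it is correct given $k$ acceptances, and put $\ell_k=\ln\frac{r_k}{1-r_k}$. Thus $r_k=\sigma(\ell_k)$, where $\sigma(z)=1/(1+e^{-z})$. For a finite signed Borel measure $\nu$ on $[0,1]$ and real $k\ge0$, write
\[
m_k(\nu)=\int x^k\,d\nu(x),\qquad\text{with }0^0=1 .
\]

\begin{assumption}[Han's latent-rate model]\label{ass:model}
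A wrong answer carries a rate $\alpha\sim G$, and a correct answer a rate $\beta\sim H$, where $G$ and $H$ are laws on $[0,1]$. Given correctness and the rate, the gates accept independently at that rate.
\end{assumption}

We exclude $G=\delta_0$ and $H=\delta_0$, so that the log-odds are finite. A wrong answer passes $k$ gates with probability $m_k(G)$ and a correct one with probability $m_k(H)$. Bayes' rule therefore gives
\begin{equation}\label{eq:bayes}
\ell_k=\ell_0+\ln m_k(H)-\ln m_k(G),
\end{equation}
which also defines $\ell_k$ for non-integer $k$.

\paragraph{Upper tails.}
For $b,c>0$, say that a finite nonnegative measure on $[0,1]$ has a \emph{$(c,b)$-tail} if it has no atom at $1$ and, on some interval $(t,1)$, has a density asymptotic to $c(1-x)^{b-1}$ as $x\uparrow1$. This is Han's hypothesis. It requires no rate of convergence and no regularity away from $1$.

\begin{lemma}[Sign rule]\label{lem:sign}
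Let $\nu$ be a finite signed measure on $[0,1]$. If, for some $t\in[0,1)$, its restriction to $(t,1]$ is nonnegative and nonzero, then $m_k(\nu)>0$ for all large $k$.
\end{lemma}

\begin{proof}
Choose $s\in(t,1]$ with $\nu([s,1])>0$. Dropping the nonnegative contribution of $(t,s)$ gives
\[
m_k(\nu)\;\ge\;s^k\,\nu([s,1])-t^k\,|\nu|([0,t]),
\]
which is positive for large $k$ because $s>t$.
\end{proof}

\section{One-sided cascades: concavity, power law, ceiling}\label{sec:onesided}

Here correct answers always pass, so $H=\delta_1$. With $m_k=m_k(G)$, equation \eqref{eq:bayes} reads
\begin{equation}\label{eq:one}
\ell_k=\ell_0-\ln m_k,\qquad 1-r_k=\frac{(1-p_0)m_k}{p_0+(1-p_0)m_k}.
\end{equation}
Let $\Delta_{j+1}=\ell_{j+1}-\ell_j$. The mean rate among errors that have passed $j$ gates is $\E_{(j)}[\alpha]=m_{j+1}/m_j$, so $\Delta_{j+1}=-\ln\E_{(j)}[\alpha]$. The three theorems below correspond to Theorems~3.3, 3.5 and~3.6 of \citet{han2026}.

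\begin{theorem}[Concavity]\label{thm:concave}
For every $G\ne\delta_0$:
\begin{enumerate}\itemsep1pt
\item[(a)] $k\mapsto\ell_k$ is concave on $[0,\infty)$. It is strictly concave, and the $\Delta_j$ strictly decrease, unless the mass of $G$ in $(0,1]$ sits at a single point.
\item[(b)] $\ell_k\le\ell_0+k\Delta_1$ for $k\ge1$, strictly if $k>1$ and $G$ is not a point mass.
\item[(c)] $\E_{(j)}[\alpha]\uparrow\esssup\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the usual proof of H\"older's inequality. Let $0\le i<j$, $0<\lambda<1$ and $n=\lambda i+(1-\lambda)j$. By the weighted AM--GM inequality,
\[
\frac{\alpha^n}{m_i^\lambda m_j^{1-\lambda}}\le\lambda\frac{\alpha^i}{m_i}+(1-\lambda)\frac{\alpha^j}{m_j}.
\]
Taking expectations gives $m_n\le m_i^\lambda m_j^{1-\lambda}$. Equality forces $\alpha^i/m_i=\alpha^j/m_j$ almost surely, and this equation has only one positive root.

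(b) The case $k=1$ is an identity. For $k>1$ take $(i,n,j)=(0,1,k)$ to get $m_1^k\le m_k$. Equality now forces $\alpha^k=m_k$ almost surely.

(c) The ratio $m_{j+1}/m_j$ is nondecreasing by (a) and is at most $\esssup\alpha$. For $0\le t<\esssup\alpha$, Lemma~\ref{lem:sign} applied to $(x-t)\,dG(x)$ gives $m_{j+1}>t\,m_j$ for large $j$.
\end{proof}

\begin{remark}[Equality case]\label{rem:equality}
Han states strict concavity for all non-degenerate $G$. That agrees with (a) when $G$ has no atom at $0$, but in general the exception in (a) is needed. If $G=(1-q)\delta_0+q\delta_x$ with $0<q<1$ and $x>0$, then $m_k=qx^k$ for $k>0$, so $\Delta_2=\Delta_3=\cdots$.
\end{remark}

\begin{theorem}[Power law]\label{thm:poly}
Every measure $\mu$ with a $(c,b)$-tail satisfies $m_k(\mu)\sim c\,\Gamma(b)\,k^{-b}$. In particular, if $G$ has a $(c,b)$-tail, then
\[
1-r_k\sim\frac{1-p_0}{p_0}\,c\,\Gamma(b)\,k^{-b}.
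\]
\end{theorem}

\begin{proof}
Let $dW_b=(\ln\frac1x)^{b-1}dx$ on $(0,1)$. The substitution $x=e^{-y/(k+1)}$ gives
\begin{equation}\label{eq:euler}
m_k(W_b)=\frac1{(k+1)^b}\int_0^\infty e^{-y}y^{b-1}\,dy=\frac{\Gamma(b)}{(k+1)^b},
\end{equation}
and the case $k=0$ shows that $W_b$ is finite. Fix $c_-<c<c_+$. Since $\ln\frac1x\sim1-x$, both $\mu-c_-W_b$ and $c_+W_b-\mu$ have a positive density on some interval $(t,1]$. By Lemma~\ref{lem:sign} their high moments are positive, that is,
\[
c_-\,\Gamma(b)\;<\;(k+1)^b\,m_k(\mu)\;<\;c_+\,\Gamma(b)\qquad\text{for all large }k .
\]
As $c_\pm$ were arbitrary, this is the first claim. The second follows from \eqref{eq:one}, since $m_k\to0$.
\end{proof}

\paragraph{The Beta case.}
The density $x^{a-1}(1-x)^{b-1}/B(a,b)$ has a $(c,b)$-tail with $c=1/B(a,b)$. Euler's identity $B(a,b)=\Gamma(a)\Gamma(b)/\Gamma(a+b)$ now gives the remaining assertions of Han's theorem:
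\[
c\,\Gamma(b)=\frac{\Gamma(a+b)}{\Gamma(a)},\qquad
m_k=\frac{B(a+k,b)}{B(a,b)}=\prod_{j=0}^{k-1}\frac{a+j}{a+b+j}\quad(k=0,1,2,\dots).
\]

\begin{theorem}[Ceiling]\label{thm:ceiling}
Let $G$ be any law with $G(\{1\})=1-\pi>0$. Then $m_k\downarrow1-\pi$, and hence
\[
\sup_k(\ell_k-\ell_0)=-\ln(1-\pi),\qquad r_k\uparrow\frac{p_0}{p_0+(1-p_0)(1-\pi)}<1 .
\]
\end{theorem}

\begin{proof}
The moments are nonincreasing, and $1-\pi\le m_k\le t^k+G((t,1])$ for $0<t<1$. Let $k\to\infty$, then let $t\uparrow1$, and use \eqref{eq:one}.
\end{proof}

Han's statement is the case $G=\pi\,\mathrm{Beta}(a,b)+(1-\pi)\delta_1$. As the proof shows, neither the Beta form nor the power law is needed for it.

\section{Two-sided cascades: the three regimes}\label{sec:twosided}

Now allow correct answers to be rejected too. Both populations shrink with depth, and by \eqref{eq:bayes} the reliability depends on the ratio of what remains.

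\begin{theorem}[Trichotomy]\label{thm:tri}
Let $G$ have a $(c_\alpha,b_\alpha)$-tail and $H$ a $(c_\beta,b_\beta)$-tail. Then \eqref{eq:main} holds as $k\to\infty$, and:
\begin{enumerate}\itemsep1pt
\item[(i)] if $b_\alpha>b_\beta$, then $\ell_k\to+\infty$ and $1-r_k\asymp k^{-(b_\alpha-b_\beta)}$;
\item[(ii)] if $b_\alpha=b_\beta$, then $r_k\to\sigma\big(\ell_0+\ln(c_\beta/c_\alpha)\big)<1$;
\item[(iii)] if $b_\alpha<b_\beta$, then $\ell_k\to-\infty$ and $r_k\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
As in \citet{han2026}, apply the power law (Theorem~\ref{thm:poly}) to both moments in \eqref{eq:bayes}. This gives \eqref{eq:main}. The three cases follow from $1-r_k=1/(1+e^{\ell_k})$, with the Gamma factors cancelling in (ii).
\end{proof}

Han describes regimes (i) and (iii) as those in which late gates help and harm, respectively. The $o(1)$ in \eqref{eq:main} is too coarse to give the sign of a single increment, but the description does hold gate by gate.

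\begin{corollary}[Evidence from a late gate]\label{cor:gate}
Under the hypotheses of Theorem~\ref{thm:tri},
\[
k\,(\ell_{k+1}-\ell_k)\to b_\alpha-b_\beta .
\]
So from some depth on, each gate strictly raises the reliability in regime (i) and strictly lowers it in regime (iii).
\end{corollary}

The proof is in Appendix~\ref{app:gate}. The method also tolerates weaker tail information, including the slowly varying factors allowed by regular variation in its general sense.

\begin{proposition}[Weaker tails]\label{prop:weak}
Let $A,b>0$, and let $G$ have no atom at $1$.
\begin{enumerate}\itemsep1pt
\item[(a)] If $\Prob(\alpha>x)\sim A(1-x)^b$ as $x\uparrow1$, then $m_k(G)\sim A\,\Gamma(b+1)\,k^{-b}$.
\item[(b)] If $G$ has density $(1-x)^{b-1+o(1)}$ as $x\uparrow1$, then $m_k(G)=k^{-b+o(1)}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:weak}. When both $G$ and $H$ are as in (b), equation \eqref{eq:bayes} gives $\ell_k=(b_\alpha-b_\beta+o(1))\ln k$, so the limits in regimes (i) and (iii) persist.

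\section{Related work}\label{sec:related}

\paragraph{Verifier cascades.}
The model and the four theorems are due to \citet{han2026}, who builds on \citet{aksu2026}. Han's proof of the power law restricts attention to $s=1-\alpha$ of order $1/k$, replaces $(1-s)^k$ by $e^{-ks}$, and cites Watson's lemma. It treats the Beta case by Stirling's formula. None of these four steps occurs here. Han's concavity proof relies, without further argument, on the concentration of the tilted laws at $\esssup\alpha$. One more use of Lemma~\ref{lem:sign} replaces that step. For majority voting, \citet{liu2026} likewise reads the direction of an accuracy curve from the moments of a signed measure.

\paragraph{The moment estimate elsewhere.}
The estimate in Theorem~\ref{thm:poly} predates cascades. \citet[Thm.~2.5]{rivin2002} derives it from Watson's lemma after setting $x=e^{-u}$. It also governs pass@$k$: see \citet{levi2024} for Beta laws, and \citet[Thm.~3.1]{schaeffer2025} and \citet[Thm.~F.1]{decugis2026} for more general densities. The three numbered theorems just cited assume a power-saving remainder in the density, which Theorem~\ref{thm:poly} does not.

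\paragraph{Classical Abelian proofs.}
Without that remainder, the estimate is the Abelian theorem for Laplace transforms (\citealp[Ch.~V]{widder1941}; \citealp[\S XIII.5]{feller1971}). The two shortest complete proofs we know of it are the following.

\emph{Rescaling} sets $x=e^{-y/k}$ and applies dominated convergence. The hypothesis supplies no majorant for the density away from $1$. One must therefore either cut off that range and estimate it separately, or integrate by parts and establish an asymptotic and a global bound for the distribution function.

\emph{Subtraction} removes the leading term by Euler's integral and splits the error in two. It bounds the near part by $\varepsilon$ times the main term and the far part by an exponential, and then checks that the exponential is $o(k^{-b})$.

The second is the closest relative of our proof, and the idea of using Euler's integral as a reference comes from it. Our change is to subtract $c_\pm W_b$ in place of $cW_b$. Only the sign of the resulting moments then matters, so there is no error term to compare with $k^{-b}$. The interval is still split once, in Lemma~\ref{lem:sign}, but that step involves neither $b$, nor $\varepsilon$, nor a density. This is also why the same lemma proves Theorem~\ref{thm:concave}(c) for arbitrary $G$.

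\paragraph{The two ingredients.}
The sign rule appears in work on the tail order of moment sequences, an order studied by \citet{rass2016}. \citet[Lemma~8 and Prop.~9]{burgin2021} prove it for continuous densities, and Lemma~\ref{lem:sign} is the same argument written for measures. After normalization, $W_b$ is a unit-gamma law \citep{grassia1977}, and \eqref{eq:euler} is the survival formula of the gamma frailty model \citep{vaupel1979}.

\section{Limitations and outlook}\label{sec:limits}

(1) What this note contributes is an arrangement of known ingredients. It removes all the asymptotic machinery from Han's proof. Its gain over the textbook subtraction proof, which is already short, is smaller, and so elementary an arrangement may be folklore. (2) The tail hypothesis carries no rate, so the results do not say at what depth the asymptotic regime begins. Given explicit bounds on the density near $1$, the inequality in Lemma~\ref{lem:sign} would be the starting point for such an estimate. (3) We have not revisited Han's results on optimal depth or on estimating $G$, nor tested Assumption~\ref{ass:model} on real verifiers.

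\appendix

\section{Deferred proofs}

\subsection{Corollary~\ref{cor:gate} (late gates)}\label{app:gate}
\begin{proof}
If $\mu$ has a $(c,b)$-tail, then $(1-x)\,d\mu(x)$ has a $(c,b+1)$-tail, and its $k$-th moment is $m_k(\mu)-m_{k+1}(\mu)$. Applying Theorem~\ref{thm:poly} to both measures gives
\[
1-\frac{m_{k+1}(\mu)}{m_k(\mu)}\sim\frac{c\,\Gamma(b+1)\,k^{-b-1}}{c\,\Gamma(b)\,k^{-b}}=\frac bk .
\]
Hence $k\ln\big(m_{k+1}(\mu)/m_k(\mu)\big)\to-b$. Use this for $\mu=H$ and $\mu=G$ in \eqref{eq:bayes}.
\end{proof}

\subsection{Proposition~\ref{prop:weak} (weaker tails)}\label{app:weak}
\begin{proof}
(a) The measure $d\mu=\Prob(\alpha>x)\,dx$ has an $(A,b+1)$-tail. For $k\ge1$, taking expectations in $\alpha^k=\int_0^\alpha kx^{k-1}dx$ gives $m_k(G)=k\,m_{k-1}(\mu)$. Now apply Theorem~\ref{thm:poly} to $\mu$.

(b) For $0<\varepsilon<b$, both $G-W_{b+\varepsilon}$ and $W_{b-\varepsilon}-G$ have a positive density near $1$. By Lemma~\ref{lem:sign} and \eqref{eq:euler}, for large $k$,
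\[
\Gamma(b+\varepsilon)\,(k+1)^{-b-\varepsilon}<m_k(G)<\Gamma(b-\varepsilon)\,(k+1)^{-b+\varepsilon}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aksu(2026)]{aksu2026}
H.~Aksu. Odds Law: The decomposition algebra on how intelligence organizes itself to solve difficult problems reliably. arXiv:2606.15712, 2026.

\bibitem[B\"urgin et~al.(2021)]{burgin2021}
V.~B\"urgin, J.~Epperlein, and F.~Wirth. Remarks on the tail order on moment sequences. arXiv:2104.10572, 2021.

\bibitem[Decugis et~al.(2026)]{decugis2026}
J.~Decugis, S.~O'Brien, F.~Bach, G.~Synnaeve, and T.~Cohen. Don't let gains FADE: Breaking down policy gradient weights in RL. arXiv:2607.01490, 2026.

\bibitem[Feller(1971)]{feller1971}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem[Grassia(1977)]{grassia1977}
A.~Grassia. On a family of distributions with argument between 0 and 1 obtained by transformation of the gamma and derived compound distributions. \emph{Australian Journal of Statistics}, 19:108--114, 1977.

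\bibitem[Han(2026)]{han2026}
J.~Han. Partially correlated verifier cascades in LLM harnesses: Concave log-odds, polynomial reliability, and blind-spot ceilings. arXiv:2607.13918, 2026.

\bibitem[Levi(2024)]{levi2024}
N.~Levi. A simple model of inference scaling laws. arXiv:2410.16377, 2024.

\bibitem[Liu(2026)]{liu2026}
Y.~Liu. When can voting help, hurt, or change course? Exact structure of binary test-time aggregation. arXiv:2605.05592, 2026.

\bibitem[Rass et~al.(2016)]{rass2016}
S.~Rass, S.~K\"onig, and S.~Schauer. Decisions with uncertain consequences: A total ordering on loss-distributions. \emph{PLoS ONE}, 11(12), 2016. arXiv:2205.00957.

\bibitem[Rivin(2002)]{rivin2002}
I.~Rivin. The moment zeta function and applications. arXiv:math/0201109, 2002.

\bibitem[Schaeffer et~al.(2025)]{schaeffer2025}
R.~Schaeffer, J.~Kazdan, J.~Hughes, J.~Juravsky, S.~Price, A.~Lynch, E.~Jones, R.~Kirk, A.~Mirhoseini, and S.~Koyejo. How do large language monkeys get their power (laws)? arXiv:2502.17578, 2025.

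\bibitem[Vaupel et~al.(1979)]{vaupel1979}
J.~W. Vaupel, K.~G. Manton, and E.~Stallard. The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography}, 16:439--454, 1979.

\bibitem[Widder(1941)]{widder1941}
D.~V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

\end{thebibliography}

\end{document}
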